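# Same Kernel, Exponentially Fewer Neurons: The Width of Smooth Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how wide a neural net with activation $\max(0,u)^s$ must be to approximate its neural tangent kernel. This question underlies the contextual bandit guarantees of Salgia, Vakili and Zhao. (i) We determine the relative kernel error for every smoothness $s\ge2$, depth $L$ and width, up to a factor polynomial in $s$. The width must be exponential in both $s$ and $L$, and the previously stated width bound is too small. (ii) We show that this cost comes from the activation rather than the kernel. Adding an explicit polynomial to the activation leaves the kernel unchanged at every depth and reduces the required width to $\mathrm{poly}(s,L)$. The separation carries over to regret. With the original activation, NeuralGCB can have linear regret at exponentially large widths. With the new one, its linearized version attains the usual kernel regret bound at polynomial width.

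## 1 Introduction

Neural contextual bandit algorithms predict rewards with a neural net and measure uncertainty through its gradients. Their analysis has two steps. The finite net is first replaced by its neural tangent (NT) kernel (Jacot et al., 2018), and the regret is then bounded through the information gain of that kernel (Zhou et al., 2020; Kassraie and Krause, 2022). Smoother activations improve the second step, because their kernels have faster spectral decay (Vakili et al., 2021). We ask what they cost in the first step, and whether that cost can be avoided.

### 1.1 Existing Results on the Required Width

For ReLU nets, a width polynomial in the depth suffices (Arora et al., 2019), and the fluctuations of the kernel are governed by the ratio of depth to width (Hanin and Nica, 2020). For smooth activations, the recent uniform bound of Zhou et al. (2026) has a factor exponential in the depth.

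Salgia et al. (2022) treat the activations $\max(0,u)^s$. Their Lemma 1 states that a width of order

$$s^LL^2c_s^2\,\varepsilon^{-2}\log^2(sL/\delta\varepsilon),\qquad c_s=2/(2s-1)!!,\tag{1}$$

gives kernel error $(L+1)\varepsilon$ with probability $1-\delta$. They build on it to state confidence intervals at widths polynomial in $s$ and $L$, and a regret bound for their algorithm NeuralGCB whose exponent tends to $1/2$ as $s$ grows.

### 1.2 Contribution

Theorem 1 gives upper and lower bounds on the relative kernel error that match up to $\mathrm{poly}(s)$, simultaneously for all depths and widths. For fixed $s$, accuracy $\varepsilon$ requires width of exact order $s^{2L}/\varepsilon^2$, so (1) does not suffice. For $L\ge4$, even constant accuracy requires width greater than $e^s$.

Our main result, Theorem 2, constructs an activation with exactly the same NT kernel for which width $\mathrm{poly}(s)L^4/\varepsilon^2$ suffices. The reward class and the information gain are therefore unchanged, and both exponential costs disappear. Proposition 1 identifies a cost that no activation with this kernel avoids: confidence $1-\delta$ needs width at least of order $\log^s(1/\delta)$.

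Theorems 3 and 4 turn the separation in width into a separation in regret.

### 1.3 Other Related Work

The kernel depends only on the squares of the Hermite coefficients of the activation (Daniely et al., 2016). The closest work to our construction is Simon et al. (2022). They describe all activations with a given one-hidden-layer NT kernel by arbitrary choices of signs, and observe that high-degree activations need large widths. The sign pattern we use is classical. It turns $e^{au}$ into a multiple of $\cos au+\sin au$, and so relates positive and trigonometric random features (see Choromanski et al., 2021). Our contribution is to cut this pattern off at degree $3s/2$ and to prove the resulting bounds.

The parameters $\gamma$ and $\chi$ below are the parallel and perpendicular susceptibilities of Roberts et al. (2022). Kim and Kang (2024) use them to explain the instability of deep rectified power nets, and propose a remedy that changes the kernel. The three regimes of Theorem 1 are known for a single sum of Gaussian powers, from the random energy model and from Gaussian $\ell_p$ norms (Ben Arous et al., 2005; Lytova and Tikhomirov, 2017).

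## 2 Preliminaries and Problem Formulation

Throughout, $s\ge2$ is an integer, $d\ge2$, and $Z\sim\mathcal N(0,1)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants $c(s),C(s)$ depend only on $s$.

In each round $t\le T$, where $T\ge4$, an agent sees contexts $x_{t,1},\dots,x_{t,K}\in\mathbb S^{d-1}$. It picks an arm $a_t$ and observes $h(x_{t,a_t})+\xi_t$. The contexts are fixed in advance, and the noise variables are independent and $\nu$-sub-Gaussian. The regret is

$$R(T)=\sum_{t=1}^T\Big(\max_ah(x_{t,a})-h(x_{t,a_t})\Big).$$

### 2.1 The Neural Net and Its NT Kernel

For an activation $\phi$, let

$$\mathbf h^0=x,\qquad \mathbf f^l=W^l\mathbf h^{l-1},\qquad \mathbf h^l=m^{-1/2}\phi(\mathbf f^l).$$

There are $L$ hidden layers of width $m$, the output is the scalar $\mathbf f^{L+1}$, and all weights are independent $\mathcal N(0,1)$. Let $g(x)$ be the gradient of the output with respect to all weights, and let $\hat k(x,x')=\langle g(x),g(x')\rangle$. The net of Salgia et al. corresponds to

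$$\phi=\sigma_s,\qquad \sigma_s(u)=\sqrt{c_s}\max(0,u)^s,\qquad \mathbb E\sigma_s(Z)^2=1.$$

Expand $\sigma_s=\sum_ja_jH_j$ in the monic Hermite polynomials, which satisfy $\mathbb EH_j(Z)^2=j!$. For standard Gaussians $X,X'$ with correlation $\rho$,

$$\kappa(\rho):=\mathbb E\phi(X)\phi(X')=\sum_jj!\,a_j^2\rho^j,\qquad \kappa'(\rho)=\mathbb E\phi'(X)\phi'(X').$$

With $\rho_0=\langle x,x'\rangle$ and $\rho_l=\kappa(\rho_{l-1})$, the NT kernel is

$$k(x,x')=\sum_{l=1}^{L+1}\rho_{l-1}\prod_{j=l}^L\kappa'(\rho_{j-1}).\tag{2}$$

Changing the signs of the $a_j$ does not change $k$. We write

$$\chi=\kappa'(1)=\frac{s^2}{2s-1}\in[4/3,s],\qquad k_0=k(x,x)=\sum_{j=0}^L\chi^j.$$

### 2.2 Relative Error and Information Gain

Ridge regression is unchanged when the kernel and the regularizer are multiplied by the same number. We therefore measure the error relative to $k_0$:

$$\mathcal E_\phi=\sup_{x,x'}\ \mathbb E\min\left\{1,\frac{|\hat k(x,x')-k(x,x')|}{k_0}\right\}.$$

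The information gain $\Gamma$ is the maximum of $\log\det(I+k_{X,X}/k_0)$ over all selections $X$ of $T$ of the $KT$ contexts.

## 3 Approximation Error

Define

$$\eta_s(m)=\min_{1\le p\le2}p^sm^{1/p-1}=\begin{cases}1,&m\le e^s,\\[2pt] m^{-1}\left(\dfrac{e\log m}{s}\right)^s,&e^s\le m\le e^{2s},\\[6pt] 2^s/\sqrt m,&m\ge e^{2s}.\end{cases}$$

**Theorem 1.** *For all $s\ge2$, $L\ge1$ and $m\ge1$,*

$$c\min\{1,s^{L-4}\eta_s(m)\}\ \le\ \mathcal E_{\sigma_s}\ \le\ s^{L+C}\eta_s(m).$$

*The lower bound also holds for $\mathbb E\min\{1,|\hat k(x,x)/t-1|\}$, for every deterministic $t>0$.*

Take $s=2$, and let $\varepsilon$ and $\delta$ be small constants. If (1) sufficed, we would have $\mathcal E_{\sigma_2}\le\varepsilon+\delta$ at width $O(2^LL^2\log^2L)$. Theorem 1 keeps the error above a constant up to width $4^L$. So Lemma 1 of Salgia et al. (2022) is false as stated, even if its hidden constant depends on $s$. The last sentence of the theorem shows that rescaling the output does not repair it.

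We now change the activation. Let

$$\tau_s=\sigma_s-2\sum_{\substack{j\le3s/2\\ j\equiv2,3\ (\mathrm{mod}\ 4)}}a_jH_j.\tag{3}$$

This multiplies the Hermite coefficients by $+,+,-,-,\dots$ up to degree $3s/2$ and leaves the rest alone. For example,

$$\tau_2(u)=\sqrt{2/3}\,\Big[\max(0,u)^2-(u^2-1)-\tfrac{2}{3\sqrt{2\pi}}(u^3-3u)\Big].$$

**Theorem 2.** *The activations $\tau_s$ and $\sigma_s$ have the same NT kernel at every depth. For all $s\ge2$, $L\ge1$ and $m\ge1$,*

$$\mathcal E_{\tau_s}\le\frac{s^CL^2}{\sqrt m}.$$

The rate $m^{-1/2}$ is optimal, since for $L=1$ the kernel $\hat k(x,x)$ is an average of $m$ independent copies of a nonconstant variable.

Both upper bounds come from one lemma. Let $\|\psi\|_{r,*}$ be the $L^r$ norm of $\psi$ under $\mathcal N(0,1+1/s)$, and put

$$A_p=\|\phi\|_{2p,*}^2+\|\phi'\|_{2p,*}^2,\qquad \gamma=\mathbb E[Z\phi(Z)\phi'(Z)],\qquad \alpha=\max\{1,|\gamma|\}.$$

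The quantity $A_p$ controls the sampling error of one layer, and $\gamma$ controls how later layers amplify that error.

**Lemma 1.** *For $\phi\in\{\sigma_s,\tau_s\}$ and $p\in[1,2]$,*

$$\mathcal E_\phi\le s^C\Big(\sum_{l=0}^L\alpha^l\Big)\Big(\sum_{l=1}^L\alpha^{-l}\Big)A_p\,m^{1/p-1}.$$

For $\sigma_s$ we have $\gamma=s$, and $A_2$ is exponential in $s$. The sign change improves both quantities.

**Lemma 2.** *For $\phi=\tau_s$, we have $|\gamma|\le2/3$ and $A_2\le Cs^4$.*

The intuition is that $\sigma_s$ gets most of its variance from rare inputs near $\sqrt{2s}$, where it resembles a real exponential. The sign pattern replaces this growth by an oscillation that typical neurons see. Applied to all degrees, however, the pattern would turn the singularity at zero into very heavy tails. At the cutoff $3s/2$, the exponential factors in the fourth moment cancel.

Theorem 2 yields bounds polynomial in $1/\delta$ through Markov's inequality. For $s\ge3$, no activation with this kernel achieves the factor $\log^2(1/\delta)$ in (1).

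**Proposition 1.** *Let $L=1$. Let $\phi$ be any $C^1$ activation, with $\phi$ and $\phi'$ square integrable under the Gaussian measure, that has the same NT kernel as $\sigma_s$. Then*

$$\Pr\big(\hat k(x,x)\ge2k_0\big)\ge\exp\big(-C(s)m^{1/s}\big).$$

The proofs are in Appendices A to C.

## 4 Algorithm and Regret

We recall NeuralGCB. It keeps data sets $\Psi^1,\Psi^2,\dots$, which are initially empty. Level $r$ has a predictor $\mu^r$, fitted to $\Psi^r$ alone, and an uncertainty

$$\hat\sigma^r(x)^2=g(x)^\top V_r^{-1}g(x),\qquad V_r=\lambda I+\sum_{(x_i,y_i)\in\Psi^r}g(x_i)g(x_i)^\top.$$

Its confidence bounds are $\mu^r\pm\beta\hat\sigma^r$.

**Algorithm 1** (NeuralGCB, Salgia et al., 2022). The parameters are $\lambda,\beta,\sigma_0,\eta_0,\alpha_0$, and ties are broken by index. Round $t$ starts at $r=1$ with all arms active.

1. If some active arm has $\hat\sigma^r>\sigma_02^{-r}$, end the round as follows. If $r>1$ and at most $\alpha_04^r$ earlier rounds ended in this step at level $r$, play the maximizer of $\mu^{r-1}$ among the arms active at level $r-1$. Otherwise play an active arm with $\hat\sigma^r>\sigma_02^{-r}$. Store the observation in $\Psi^r$.
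2. Otherwise, if the active arm with the largest upper bound has $\hat\sigma^r\le\eta_0/\sqrt t$, play it, store the observation in $\Psi^{r+1}$, and end the round.
3. Otherwise, deactivate the arms whose upper bound is below the largest active lower bound. Increase $r$ and return to Step 1.

In the original algorithm, $\mu^r$ is a trained net. In the *linearized* version, $\mu^r(x)=g(x)^\top V_r^{-1}\sum_{\Psi^r}y_ig(x_i)$.

**Theorem 3.** *Run either version with activation $\sigma_s$ and deterministic parameters satisfying $\lambda,\sigma_0,\eta_0\ge1/T$. Offer the same two orthogonal contexts $x_1,x_2$ in every round. For one of the two reward functions $h=k(\cdot,x_a)/k_0$:*

*(i) if $m,T\le e^{cs}$, then $\mathbb ER(T)\ge cT$;*

*(ii) if $m\le c(s)\,s^{2L}/(L^2+\log T)^2$, then $\mathbb ER(T)\ge c(s)T$.*

**Theorem 4.** *Let $h$ have norm at most $S$ in the reproducing kernel Hilbert space of $k/k_0$, and let $\bar r=\lceil\log_2T\rceil$. Run the linearized version with activation $\tau_s$ and*

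$$\lambda=k_0,\qquad \sigma_0=\eta_0=1,\qquad 0\le\alpha_0\le\Gamma+1,\qquad \beta=2S+\nu\sqrt{2\log(4KT\bar r/\delta)}.$$

*If $m\ge s^CL^4K^4T^6/\delta^2$, then with probability at least $1-\delta$,*

$$R(T)\le C\beta\,\bar r\sqrt{T(\Gamma+1)}.$$

The instance of Theorem 3 has $S=1$ and $\Gamma\le2\log(1+T)$. For large $s$ or $L$, there is therefore an exponentially wide range of widths in which adding the polynomial in (3) takes the regret of the linearized algorithm from $\Omega(T)$ to $\tilde O(\sqrt T)$.

Theorem 3 does not contradict the regret theorem of Salgia et al., whose eigenvalue assumption excludes repeated contexts. Theorem 4 needs no such assumption. Both proofs are in Appendix D.

## 5 Conclusion

Rectified power nets need width exponential in their smoothness and depth to approximate their NT kernel, and Theorem 1 gives the rate up to $\mathrm{poly}(s)$. The same kernel is available at polynomial width after finitely many Hermite coefficients change sign. We have not optimized the polynomial factors. Our positive results concern the kernel at initialization and the linearized net, and extending them to nonlinear training remains open.

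# Appendix

Appendix A proves Lemma 1 and Theorem 1, using two helper lemmas proved in Appendix B. Appendix C proves Lemma 2, which does not depend on the other results, followed by Theorem 2 and Proposition 1. Appendix D proves the regret statements.

## A Proof of Theorem 1

### A.1 Proof Preliminaries

We write $|\cdot|$ for the Euclidean and Frobenius norms. The notation $x\lesssim y$ means $x\le s^Cy$. Since $s\ge2$, it absorbs absolute constants.

By Stirling's formula, $\mathbb E|Z|^r$ is within absolute constant factors of $(r/e)^{r/2}$ for $r\ge1$. In particular, $c_s$ is within such factors of $(e/2s)^s$. Hence

$$A_p\le Cs\,p^s\qquad\text{for }\phi=\sigma_s.\tag{4}$$

Together with Lemma 2, this gives $A_1\lesssim1$ for both activations.

**Fact 1.** *For $|\rho|<1$,*

$$0\le\kappa(\rho)\le\max\{\rho,1/2\},\qquad 0\le\kappa'(\rho)\le\chi,\qquad \kappa'(\rho)(1-\rho^2)\le1-\kappa(\rho)^2.$$

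*Proof.* Since $\sigma_s,\sigma_s'\ge0$, both $\kappa$ and $\kappa'$ are nonnegative. The power series shows that $\kappa'\le\chi$ and that $\kappa$ is convex on $[0,1]$. As $\kappa(1)=1$, the first claim reduces to $\kappa(1/2)\le1/2$.

The inequality $X_+X'_+\le((X+X')/2)_+^2$ gives $\kappa(1/2)\le(3/4)^s$, which suffices for $s\ge3$. For $s=2$, the formula of Cho and Saul (2009) is

$$3\pi\kappa(\cos\theta)=3\sin\theta\cos\theta+(\pi-\theta)(1+2\cos^2\theta).$$

It gives $\kappa(1/2)=1/3+\sqrt3/(4\pi)<1/2$.

The last claim is the Schwarz–Pick lemma, because the power series $\kappa$ maps the open unit disc into itself. ∎

In particular, $1-\kappa(\rho)\ge(1-\rho)/4$, and $1-\rho_n^2\ge\frac34(1-\rho_l^2)$ for $n\ge l$.

Define

$$N_l(x)=m^{-1/2}\operatorname{diag}\phi'(\mathbf f^l(x)),\qquad \mathbf b^{L+1}=1,\qquad \mathbf b^l=N_l(W^{l+1})^\top\mathbf b^{l+1}.$$

The chain rule gives

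$$\hat k(x,x')=\sum_{l=1}^{L+1}\langle\mathbf h^{l-1}(x),\mathbf h^{l-1}(x')\rangle\,\langle\mathbf b^l(x),\mathbf b^l(x')\rangle.\tag{5}$$

### A.2 Proof of Lemma 1

As in Arora et al. (2019), we control the forward pass first and then treat the backward pass by Gaussian conditioning. The difficulty is that $\chi>1$, so a Lipschitz estimate for $\kappa$ loses a factor $\chi^L$. We avoid this loss by measuring each Gram matrix relative to its limit.

By continuity and dominated convergence, we may assume $|\rho_0|<1$. Then $|\rho_l|<1$ for all $l$.

#### A.2.1 The sampling error of one layer

Put

$$J_l=\begin{pmatrix}1&0\\ \rho_l&\sqrt{1-\rho_l^2}\end{pmatrix},\qquad U_l=[\mathbf h^l(x)\ \ \mathbf h^l(x')]\,J_l^{-\top},$$

$$E_l=U_l^\top U_l-I,\qquad \mathbf Z_l=W^lU_{l-1}.$$

Then $E_0=0$. Given the earlier layers, the rows $\zeta_i$ of $\mathbf Z_l$ are independent $\mathcal N(0,I+E_{l-1})$.

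Fix $l\le L$. For $\zeta\in\mathbb R^2$, let $(X,X')^\top=J_{l-1}\zeta$ and

$$u(\zeta)=J_l^{-1}(\phi(X),\phi(X'))^\top,$$

$$v(\zeta)=\big(u,\ \phi'(X),\ \phi'(X'),\ \phi'(X)\zeta,\ \phi'(X')\zeta\big)\in\mathbb R^8.$$

The rows of $U_l$ are $m^{-1/2}u(\zeta_i)$. Define

$$\hat\Omega_l=\frac1m\sum_iv(\zeta_i)v(\zeta_i)^\top,\qquad \Omega_l(E)=\mathbb E_{\zeta\sim\mathcal N(0,I+E)}\,vv^\top,\qquad \pi_l=\frac1m\Big(\sum_i|v(\zeta_i)|^4\Big)^{1/2}.$$

**Lemma 3.** *If $|E|\le1/(4s)$, then $(\mathbb E_{\zeta\sim\mathcal N(0,I+E)}|v|^{2p})^{1/p}\lesssim A_p$. Moreover, $\Omega_l$ and its first two derivatives at $E$ have norm $\lesssim1$.*

Let $D_l=\hat\Omega_l-\Omega_l(E_{l-1})$. Condition on the earlier layers, and suppose $|E_{l-1}|\le1/(4s)$. Symmetrization gives $\mathbb E|D_l|\le2\mathbb E\pi_l$. The inequality $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_p}$, Jensen's inequality and Lemma 3 give $\mathbb E\pi_l\lesssim A_pm^{1/p-1}$. Therefore

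$$\Xi:=\sum_{l=1}^L\alpha^{-l}(|D_l|+\pi_l)\,\mathbf 1\{|E_{l-1}|\le1/(4s)\}$$

satisfies $\mathbb E\Xi\lesssim A_pm^{1/p-1}\sum_{l=1}^L\alpha^{-l}$.

Let $\Lambda=\sum_{l=0}^L\alpha^l$, and let $\mathcal F$ be generated by $\mathbf Z_1,\dots,\mathbf Z_L$. It suffices to prove that

$$\mathbb E\big[|\hat k-k|\,\big|\,\mathcal F\big]\lesssim\Lambda\Xi\,k_0\qquad\text{on the event }\ \Lambda\Xi\le s^{-C_0}.\tag{6}$$

Indeed, off this event the truncated error is at most $1\le s^{C_0}\Lambda\Xi$. The absolute constant $C_0$ is chosen last, and the constants below do not depend on it. We work on this event from now on.

#### A.2.2 The forward Gram matrices are close to their limits

The upper left $2\times2$ blocks of $\hat\Omega_l$ and $\Omega_l(0)$ are $I+E_l$ and $I$. Let $\mathcal T_l$ be the derivative at zero of that block of $\Omega_l$. When $|E_{l-1}|\le1/(4s)$, Lemma 3 gives

$$|E_l-\mathcal T_lE_{l-1}|\lesssim|D_l|+|E_{l-1}|^2.\tag{7}$$

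For a symmetric matrix $E$ at layer $l$, write $\Delta=J_lEJ_l^\top$ and $\rho=\rho_l$, and use the coordinates

$$e_1=\frac{\Delta_{11}+\Delta_{22}}2,\qquad e_2=\frac{\Delta_{11}-\Delta_{22}}{2\sqrt{1-\rho^2}},\qquad e_3=\frac{\Delta_{12}-\rho e_1}{1-\rho^2}.$$

Diagonalizing $J_lJ_l^\top$ shows that $E$ is orthogonally similar to

$$\begin{pmatrix}e_1+(1-\rho)e_3&e_2\\ e_2&e_1-(1+\rho)e_3\end{pmatrix}.$$

So $|E|$ and $|e_1|+|e_2|+|e_3|$ agree up to absolute constant factors.

To first order, a layer multiplies $\Delta_{11}$ and $\Delta_{22}$ by $\gamma$. By symmetry between the two inputs, it sends $\Delta_{12}$ to $\kappa'(\rho)\Delta_{12}$ plus a multiple of $e_1$. Thus $\mathcal T_{l+1}$ acts by

$$e_1\mapsto\gamma e_1,\qquad e_2\mapsto\gamma\sqrt{\frac{1-\rho_l^2}{1-\rho_{l+1}^2}}\,e_2,\qquad e_3\mapsto\frac{\kappa'(\rho_l)(1-\rho_l^2)}{1-\rho_{l+1}^2}\,e_3+\omega_le_1,$$

where $|\omega_l|\lesssim1$ by Lemma 3.

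By Fact 1, the coefficient of $e_3$ lies in $[0,1]$, and the square roots telescope to at most $\sqrt{4/3}$. Also $\sum_{j<n}|\gamma|^j\le3\alpha^n$, because either $\gamma=s$ or $|\gamma|\le2/3$. It follows that $\|\mathcal T_n\cdots\mathcal T_{l+1}\|\lesssim\alpha^{n-l}$.

We now iterate (7). There is a number $B\lesssim1$ such that, as long as $|E_l|\le1/(4s)$ for all $l<n$,

$$\alpha^{-n}|E_n|\le B\Big(\Xi+\sum_{l<n}\alpha^{-l}|E_l|^2\Big).$$

For large $C_0$ we have $4B^2\Lambda\Xi\le1$ and $2B\Lambda\Xi\le1/(4s)$. Induction then gives $|E_n|\le2B\alpha^n\Xi$ for all $n\le L$, and every indicator in $\Xi$ equals one. With $\epsilon_l=|\hat\Omega_l-\Omega_l(0)|+\pi_l$, we obtain

$$|E_l|\le\epsilon_l,\qquad \sum_l\epsilon_l\lesssim\Lambda\Xi,\qquad \sum_l\alpha^{-l}\pi_l\le\Xi.\tag{8}$$

#### A.2.3 The backward pass is close to one with independent weights

Let $P_l$ be the orthogonal projection onto the columns of $U_l$. On our event, $P_l=U_l(I+E_l)^{-1}U_l^\top$. The forward pass sees $W^{l+1}$ only through $W^{l+1}P_l$. So we may write

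$$W^{l+1}=W^{l+1}P_l+\tilde W^{l+1}(I-P_l),$$

where $\tilde W^2,\dots,\tilde W^{L+1}$ are independent standard Gaussian matrices, independent of $\mathcal F$, and $\tilde W^{L+1}=W^{L+1}$.

Consider the input $x$, and put $y^l=\mathbf Z_l^\top\mathbf b^l\in\mathbb R^2$. Then

$$\mathbf b^l=N_lU_l(I+E_l)^{-1}y^{l+1}+N_l(I-P_l)(\tilde W^{l+1})^\top\mathbf b^{l+1}.\tag{9}$$

We compare this with $\tilde{\mathbf b}^l=N_l(\tilde W^{l+1})^\top\tilde{\mathbf b}^{l+1}$, where $\tilde{\mathbf b}^{L+1}=1$.

Write $\|\cdot\|$ for the $L^2$ norm given $\mathcal F$. If $Q$ is $\mathcal F$-measurable and $w$ is conditionally independent of $\tilde W^{l+1}$, then $\|Q(\tilde W^{l+1})^\top w\|=|Q|\,\|w\|$. This applies to $\mathbf b^{l+1}$, to $\tilde{\mathbf b}^{l+1}$ and to their difference.

The definitions of $\hat\Omega_l$ and $\pi_l$ give

$$\big||N_l|^2-\chi\big|\le\epsilon_l,\qquad |N_lU_l|\le\pi_l,\qquad |N_lP_l|\le2\pi_l,$$

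$$|\mathbf Z_l^\top N_l|\lesssim1,\qquad |\mathbf Z_l^\top N_lU_l-M_l|\le\epsilon_l,$$

where $M_l=\mathbb E_{\zeta\sim\mathcal N(0,I)}[\phi'(X)\zeta u^\top]$.

Here $X$ is the first coordinate of $\zeta$, $u_1=\phi(X)$, and $\mathbb Eu_2^2=1$. Hence $M_l$ is upper triangular, with $(M_l)_{11}=\gamma$ and $|(M_l)_{22}|\le\sqrt\chi$. Choose $1\le w_0\lesssim1$ with $|(M_l)_{12}|\le w_0/7$ for all $l$. In the norm $|y|_\circ=\max\{|y_1|/w_0,|y_2|\}$, the operator norm of $M_l$ is at most

$$\max\{\alpha+1/7,\sqrt\chi\}\le\alpha\sqrt\chi,$$

since $\sqrt\chi>8/7$.

Let $b_l$, $\upsilon_l$ and $d_l$ be the conditional $L^2$ norms of $|\mathbf b^l|$, $|y^l|_\circ$ and $|\mathbf b^l-\tilde{\mathbf b}^l|$, each divided by $\chi^{(L+1-l)/2}$. Multiplying (9) by $\mathbf Z_l^\top$ gives the first inequality below, and subtracting $\tilde{\mathbf b}^l$ from (9) gives the second. For some $B'\lesssim1$,

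$$\upsilon_l\le(\alpha+B'\epsilon_l)\upsilon_{l+1}+B'b_{l+1},$$

$$d_l\le(1+\epsilon_l)d_{l+1}+B'\pi_l(\upsilon_{l+1}+b_{l+1}).$$

The initial values satisfy $b_{L+1}=1$, $d_{L+1}=0$ and $\upsilon_{L+1}\le2$.

By (8), for large $C_0$ we have $\prod_l(1+B'\epsilon_l)\le2$ and

$$\|\tilde{\mathbf b}^l\|=\prod_{j=l}^L|N_j|\le2\chi^{(L+1-l)/2}.$$

Suppose $b_j\le3$ for all $j>l$. The first recursion gives $\upsilon_{j+1}\lesssim\sum_{i=0}^{L-j}\alpha^i\le\alpha^{-j}\Lambda$ for $l\le j\le L$. The second then gives

$$d_l\lesssim\Lambda\sum_j\alpha^{-j}\pi_j\le\Lambda\Xi.\tag{10}$$

Hence $b_l\le2+d_l\le3$. By downward induction, (10) holds for all $l$.

It also holds for the input $x'$. Exchanging the inputs transforms $\zeta$, $u$ and $v$ orthogonally, and leaves $\Xi$, $P_l$ and $\mathcal F$ unchanged.

Finally, let $I_l=\langle\tilde{\mathbf b}^l(x),\tilde{\mathbf b}^l(x')\rangle$. Condition on $\mathcal F$ and on $\tilde W^{l+2},\dots,\tilde W^{L+1}$. Then

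$$I_l=\frac1m\sum_i\phi'(X_i)\phi'(X_i')\,G_iG_i',$$

where the pairs $(G_i,G_i')$ are independent centered Gaussians whose covariance is the Gram matrix of $\tilde{\mathbf b}^{l+1}(x)$ and $\tilde{\mathbf b}^{l+1}(x')$.

The conditional mean of $I_l$ is within $\epsilon_l|I_{l+1}|$ of $\kappa'(\rho_{l-1})I_{l+1}$. Its conditional standard deviation is at most $\sqrt2\,\pi_l|\tilde{\mathbf b}^{l+1}(x)||\tilde{\mathbf b}^{l+1}(x')|$. Thus

$$\mathbb E\big[|I_l-\kappa'(\rho_{l-1})I_{l+1}|\,\big|\,\mathcal F\big]\le C\epsilon_l\chi^{L-l}.$$

Iterating this with $0\le\kappa'\le\chi$, and using (8) and (10), we get

$$\mathbb E\Big[\Big|\langle\mathbf b^l(x),\mathbf b^l(x')\rangle-\prod_{j=l}^L\kappa'(\rho_{j-1})\Big|\ \Big|\ \mathcal F\Big]\lesssim\Lambda\Xi\,\chi^{L+1-l}.$$

Also $|\langle\mathbf h^l(x),\mathbf h^l(x')\rangle-\rho_l|\le|E_l|\lesssim\Lambda\Xi$. Comparing (5) with (2) and summing over $l$ proves (6). ∎

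For $\sigma_s$ we have $\alpha=s$. Lemma 1 and (4), optimized over $p$, give the upper bound of Theorem 1.

### A.3 The Lower Bound

Say that a random variable $V\ge0$ has *spread* $\theta$ if there is a number $v\ge0$ with

$$\Pr(V\le v)\ge c\qquad\text{and}\qquad\Pr(V\ge(1+\theta)v)\ge c.$$

We use three properties.

- If $V$ has spread $\theta$, then $\mathbb E\min\{1,|V/t-1|\}\ge c\min\{1,\theta\}$ for every $t>0$.
- If $V$ has spread $\theta$ and $n\ge1$, then $V^n$ has spread $n\theta$.
- Let $V,V'\ge0$ be nondecreasing functions of the same independent variables. If $V$ has spread $\theta$, so does $VV'$.

The third property follows from the inequality of Harris (1960): under a product measure, two increasing events are positively correlated, as are two decreasing events. We intersect the two events for $V$ with the events that $V'$ is at most, or at least, its median.

**Lemma 4.** *Let $w$ be $\sigma_s^2$ or $(\sigma_s^2+\sigma_s'^2)/(1+\chi)$, and let $z\sim\mathcal N(0,I_m)$. Then $m^{-1}\sum_iw(z_i)$ has spread $cs^{-3}\eta_s(m)$.*

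We also use a standard fact. A polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_4\le3\|Q\|_2$. By the Paley–Zygmund inequality,

$$\mathbb E\min\{1,|Q|\}\ge c\min\{1,|\mathbb EQ|\}.$$

So we may replace $\hat k(x,x)$ by its mean over any Gaussian vector in which it is quadratic.

Put $z=W^1x$, $\ w_i=\sigma_s(z_i)^2/m$, $\ w_i'=\sigma_s'(z_i)^2/m$ and $Y=\sum_iw_i$.

If $L=1$, then $\hat k(x,x)=\sum_i\big(w_i+(W^2_i)^2w_i'\big)$. Its mean over $W^2$ is $\sum_i(w_i+w_i')$, and Lemma 4 gives the claim.

Now let $L\ge2$ and $n=s^{L-1}$. Let $e=\mathbf h^1/\sqrt Y$, or any unit vector if $Y=0$. Write $W^2=z'e^\top+\tilde W(I-ee^\top)$, where $z$, $z'$ and $\tilde W$ are independent standard Gaussians.

The output is positively homogeneous of degree $n$ in $\mathbf f^2=\sqrt Yz'$. Hence $\mathbf b^2=Y^{(n-1)/2}\bar b$, and the terms $l\ge2$ of (5) sum to $Y^nA$. Here $\bar b$ and $A\ge0$ depend only on $z',W^3,\dots,W^{L+1}$. With an independent $G\sim\mathcal N(0,I_m)$,

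$$\hat k(x,x)\overset d=Y^nA+Y^{n-1}\Big|N_1\Big(\langle z',\bar b\rangle e+|\bar b|(I-ee^\top)G\Big)\Big|^2.$$

The mean over $G$ is

$$\bar k=Y^{n-2}\Big[AY^2+\langle z',\bar b\rangle^2\sum_iw_i'w_i+|\bar b|^2\sum_{i\ne j}w_i'w_j\Big].$$

Condition on everything except $z$. Both $Y$ and the bracket are nondecreasing in each $z_i$. If $n\ge3$, Lemma 4 and the properties above show that $\bar k$ has spread $c(n-2)s^{-3}\eta_s(m)$. This is at least $cs^{L-4}\eta_s(m)$, as required.

The remaining case is $n=2$, that is, $s=L=2$. Then $\bar k$ is a sum of nonnegative terms that are homogeneous in $z$ of degree 6 or 8. Given $z/|z|$, it equals $|z|^2$ times a nondecreasing function of $|z|$. The chi-square variable $|z|^2$ has spread $c/\sqrt m$, and $\eta_2(m)\le4/\sqrt m$. This completes the proof. ∎

## B Proof of Helper Lemmas

### B.1 Proof of Lemma 3

Let $\varphi_E$ and $\varphi_*$ be the densities of $\mathcal N(0,I+E)$ and $\mathcal N(0,(1+1/s)I)$ on $\mathbb R^2$. For $|E|\le1/(4s)$, the first two derivatives of $\varphi_E$ in $E$ are bounded by $C(1+|\zeta|^4)\varphi_E$. Also $\varphi_E\le Ce^{-c|\zeta|^2/s}\varphi_*$, so $(1+|\zeta|^6)\varphi_E\lesssim\varphi_*$.

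It therefore suffices to show that $u$, $\phi'(X)$ and $\phi'(X')$ have squared $L^{2p}(\varphi_*)$ norms $\lesssim A_p$. The statement about $\Omega_l$ follows from the case $p=1$.

Only $u$ needs an argument. With $\rho_{l-1}=\cos\theta$,

$$|u|^2=\frac{(\phi(X)+\phi(X'))^2}{2(1+\rho_l)}+\frac{(\phi(X)-\phi(X'))^2}{2(1-\rho_l)}.$$

Fact 1 gives $\rho_l\ge0$ and $1-\rho_l\ge c\theta^2$.

For the second term we use the rotation argument of Maurey and Pisier. Let $X_t=\langle\zeta,(\cos t,\sin t)\rangle$, so that $X_0=X$ and $X_\theta=X'$. Under $\varphi_*$, the derivative $\dot X_t$ is independent of $X_t$. Hence

$$\|\phi(X')-\phi(X)\|_{2p}\le\int_0^\theta\|\phi'(X_t)\dot X_t\|_{2p}\,dt\le C\theta\|\phi'\|_{2p,*}.\qquad∎$$

### B.2 Proof of Lemma 4

Let $Y=m^{-1}\sum_iw(z_i)$. For a level $\omega>0$, let $U=\sum_i\min\{w(z_i)/m,\omega\}$, and let $\mu$ be the smallest median of $Y-U$.

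Each summand of $U$ vanishes with probability $1/2$. So for every $t>0$,

$$\operatorname{Var}U\ge\frac m2\Pr(Z\ge t)\min\{w(t)/m,\omega\}^2.\tag{11}$$

Suppose that $\operatorname{Var}U\ge c\omega^2$. The summands are bounded by $\omega$, so $\mathbb E(U-\mathbb EU)^4\le C(\operatorname{Var}U)^2$. By Hölder's inequality, the positive and negative parts of $U-\mathbb EU$ both have mean at least $c\sqrt{\operatorname{Var}U}$. By the Paley–Zygmund inequality,

$$\Pr(U\le\mathbb EU)\ge c,\qquad \Pr(U\ge\mathbb EU+c\omega)\ge c.$$

Both $U$ and $Y-U$ are nondecreasing in $z$. Harris's inequality now shows that $Y$ has spread $c\omega/(\mathbb EU+\mu)$. It remains to choose $\omega$.

*Case $m\ge e^s$.* Take

$$p=\min\{2,s^{-1}\log m\},\qquad \omega=s^{-3}p^sm^{1/p-1}=s^{-3}\eta_s(m),\qquad t^2=2(sp-\log s).$$

Then $\Pr(Z\ge t)\ge ce^{-sp}$ and $w(t)\ge c_st^{2s}/(2s)\ge cs^{-3}(ep)^s$. Thus $w(t)/m\ge c\,\omega\,e^sm^{-1/p}$, where $e^sm^{-1/p}\le1$. By (11),

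$$\operatorname{Var}U\ge c\omega^2(me^{-sp})^{1-2/p}=c\omega^2,$$

because either $p=2$ or $m=e^{sp}$. Since $\mathbb EY=1$, we have $\mathbb EU+\mu\le3$, and the claim follows.

*Case $m<e^s$.* Choose $t$ with $\Pr(Z\ge t)=1/(4m)$, and let $\omega=w(t)/m$. Then $\operatorname{Var}U\ge\omega^2/8$ and $\mu=0$. Gaussian tail bounds give $t^2\le2s+2$ and $e^{-t^2/2}\le Ct/m$.

The function $w(z)e^{-z^2/2}$ increases on $[0,\sqrt{2s-2}]$, and $w$ is nondecreasing. Hence $w(z)e^{-z^2/2}\le e^2w(t)e^{-t^2/2}$ on $[0,t]$. It follows that

$$\mathbb EU\le\omega/4+Ct\,w(t)e^{-t^2/2}\le Cs\,\omega.$$

So $Y$ has spread $c/s$, which suffices because $\eta_s(m)=1$. ∎

## C Proofs of Theorem 2 and Proposition 1

Gaussian integration by parts gives $a_s\neq0$ and, for $i\ge0$,

$$a_{s+1+i}=\frac{\sqrt{c_s}\,s!}{(s+1+i)!}\cdot\frac{H_i(0)}{\sqrt{2\pi}}.$$

Consequently,

$$a_{s+2}=a_{s+4}=\dots=0,\qquad a_ja_{j+2}\le0\quad\text{for all }j\ge s.\tag{12}$$

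### C.1 Proof of Lemma 2: the bound on $\gamma$

Let $\phi=\sum_j\tilde a_jH_j$ be either activation. Integration by parts gives

$$\gamma=\tfrac12\mathbb E[(Z^2-1)\phi(Z)^2]=\mathbb E\phi'^2+\mathbb E\phi\phi''=\chi+\sum_j(j+2)!\,\tilde a_j\tilde a_{j+2}.$$

The first expression shows that $\gamma\ge-1/2$. For $\sigma_s$ we have $\gamma=s$, so the last sum equals $s-\chi$.

For $\tau_s$, we claim that $\tilde a_j\tilde a_{j+2}\le-a_ja_{j+2}$ for every $j$. If $j+2\le3s/2$, exactly one of the two signs is changed, and equality holds. Otherwise $j\ge s$, and the right side equals $|a_ja_{j+2}|$ by (12). Therefore

$$\gamma\le\chi-(s-\chi)=\frac{s}{2s-1}\le\frac23.$$

### C.2 Proof of Lemma 2: the fourth moments

Let $r=\sqrt{s/2}$ and $\|\psi\|=\|\psi\|_{4,*}+\|\psi'\|_{4,*}$. Let $\Pi$ be the projection onto Hermite degrees at most $3s/2$. For complex $t=t_1+it_2$, define

$$G_t(u)=e^{tu-t^2/2}=\sum_j\frac{t^j}{j!}H_j(u).$$

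A Gaussian integral gives

$$\|G_t\|=(1+|t|)\exp\Big(\big(\tfrac32+\tfrac2s\big)t_1^2+\tfrac12t_2^2\Big).\tag{13}$$

Cauchy's estimate on the circle $|t|=(1+1/s)r$ gives

$$\frac{r^j\|H_j\|}{j!}\le C\sqrt s\,(1+1/s)^{-j}e^{3r^2/2}.$$

These bounds sum to at most $M:=Cs^{3/2}e^{3r^2/2}$. Estimating term by term, we obtain

$$\begin{aligned}\|G_t-\Pi G_t\|&\le M(|t|/r)^{3s/2}&&\text{for }|t|\le r,\\ \|\Pi G_t\|&\le M(|t|/r)^{3s/2}&&\text{for }|t|\ge r.\end{aligned}\tag{14}$$

Let the contour $\mathcal C$ run up the imaginary axis, with the diameter $[-ir,ir]$ replaced by the right half of the circle $|t|=r$. It consists of two rays and an arc. Laplace inversion of $\max(0,u)^s$ reads

$$\sigma_s=\int_{\mathcal C}G_t\,d\mu(t),\qquad d\mu(t)=\frac{\sqrt{c_s}\,s!}{2\pi i}\,e^{t^2/2}\,t^{-s-1}\,dt.$$

The integral converges in our norm, because $\|e^{t^2/2}G_t\|=1+|t|$ on the rays and $s\ge2$.

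The numbers $\operatorname{Re}((1-i)i^j)$ follow the pattern $+,+,-,-$. Hence

$$\tau_s=\int_{\mathcal C}(G_t-\Pi G_t)\,d\mu+\operatorname{Re}\Big[(1-i)\int_{\mathcal C}\Pi G_{it}\,d\mu\Big].$$

The function $t^{-s-1}(G_t-\Pi G_t)$ is entire in $t$, and so is $t^{-s-1}(G_{it}-\Pi G_{it})$. For these two functions we may replace the arc by the diameter. This gives

$$\int_{\mathcal C}(G_t-\Pi G_t)\,d\mu=\int_{\rm diam}(G_t-\Pi G_t)\,d\mu-\int_{\rm rays}\Pi G_t\,d\mu+\int_{\rm rays}G_t\,d\mu,$$

$$\int_{\mathcal C}\Pi G_{it}\,d\mu=-\int_{\rm diam}(G_{it}-\Pi G_{it})\,d\mu+\int_{\rm rays}\Pi G_{it}\,d\mu+\int_{\rm arc}G_{it}\,d\mu.$$

We bound the six terms on the right using

$$K_s:=\sqrt{c_s}\,s!\,r^{-s}e^{r^2}\le C\sqrt s,$$

which follows from Stirling's formula.

*The first two terms of each line.* Stirling's formula also gives $\int_{\mathbb R}|v|^{s/2-1}e^{-v^2/2}dv\le Cr^{s/2}e^{-r^2/2}$. By (14), the total norm of the two terms is at most

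$$\sqrt{c_s}\,s!\,Mr^{-3s/2}\int_{\mathbb R}|v|^{s/2-1}e^{-v^2/2}\,dv\le Cs^{3/2}K_s.$$

*The last term of the first line.* Its norm is at most

$$\sqrt{c_s}\,s!\int_r^\infty(1+v)v^{-s-1}dv\le CK_s.$$

*The last term of the second line.* On the arc, (13) gives

$$|e^{t^2/2}|\,\|G_{it}\|\le C\sqrt s\,\exp\Big(\frac{t_1^2-t_2^2}2+\frac{3t_2^2+t_1^2}2\Big)=C\sqrt s\,e^{r^2}.$$

So this term has norm at most $C\sqrt s\,K_s$.

Altogether $\|\tau_s\|\le Cs^2$, and hence $A_2\le Cs^4$. ∎

### C.3 Proof of Theorem 2

The two kernels agree because (3) only changes signs of Hermite coefficients. By Lemma 2, $\alpha=1$ and $A_2\le Cs^4$. Lemma 1 with $p=2$ gives the bound. ∎

### C.4 Proof of Proposition 1

For $L=1$, an activation with Hermite coefficients $\tilde a_j$ has NT kernel $\sum_j(1+j)\,j!\,\tilde a_j^2\rho^j$. Hence $\tilde a_j=\pm a_j$.

By (12), the function $\phi(u)+(-1)^s\phi(-u)$ is one of finitely many polynomials of degree exactly $s$. So for every $u\ge C(s)m^{1/(2s)}$, at least one of $\phi(u)^2$ and $\phi(-u)^2$ is at least $2k_0m$. Since $\hat k(x,x)\ge\phi(z_1)^2/m$ for a standard Gaussian $z_1$,

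$$\Pr\big(\hat k(x,x)\ge2k_0\big)\ge\Pr\big(Z\ge C(s)m^{1/(2s)}\big)\ge\exp\big(-C(s)m^{1/s}\big).\qquad∎$$

## D Proofs of the Regret Bounds

### D.1 Proof of Theorem 3

Suppose that $\hat k(x_a,x_a)\le T^{-4}$ for both arms. Then $\hat\sigma^1\le T^{-3/2}\le\min\{\sigma_0/2,\eta_0/\sqrt T\}$. Every round ends in Step 2 at level 1, so $\Psi^1$ stays empty and the actions do not depend on the rewards.

By Fact 1 and (2), $k(x_1,x_2)\le k_0/2$. On this event, the regrets under the two reward functions therefore sum to at least $T/2$. It remains to bound the probability of the event from below.

For either input, let $Q_l=|\mathbf h^l|^2$ and $Y_l=Q_l/Q_{l-1}^s$, with $Y_l=0$ if $Q_{l-1}=0$. Given earlier layers with $Q_{l-1}>0$, the variable $Y_l$ is distributed as $Y=m^{-1}\sum_i\sigma_s(z_i)^2$. Also

$$\mathbb E(\log Y)_+\le\mathbb E(Y-1)_+\le\mu_0:=\min\{1,C2^s/\sqrt m\}.$$

Let $\theta\ge8\mu_0$, and condition on a first layer for which $\log Y_1\le-2\theta$ at both inputs. By Markov's inequality, the following hold together with probability at least $1/2$:

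$$\sum_{l=2}^Ls^{1-l}(\log Y_l)_+\le\theta\ \text{ at both inputs},\qquad \prod_{l=2}^{L+1}\big(1+s^2|W^l|^2\big)\le(3sm)^{2L}.$$

In that case $Q_l\le\exp(-\theta s^{l-1})\le1$ for $1\le l\le L$. Jensen's inequality gives $|N_l|^2\le s^2c_s^{1/s}Q_l^{1-1/s}\le s^2Q_l^{1/2}$. By (5),

$$\hat k(x_a,x_a)\le Q_L^{1/2}\prod_{l=2}^{L+1}\big(1+s^2|W^l|^2\big)\le(3sm)^{2L}\exp(-\theta s^{L-1}/2).\tag{15}$$

(i) Since $4\le T\le e^{cs}$, a small $c$ forces $s$ to be large. With probability at least $1-2me^{-s/8}\ge1/2$, all first-layer preactivations at both inputs are at most $\sqrt s/2$. Then $Y_1\le C(e/8)^s\le e^{-s}$, so we may take $\theta=s/2$. As $s^L\ge sL$, the bound (15) is at most $e^{-s/8}\le T^{-4}$ when $c$ is small.

(ii) Take $\theta=8C2^s/\sqrt m$, with $C\ge1$. The central limit theorem and the identity $\Pr(Y=0)=2^{-m}$ give $\Pr(\log Y\le-2\theta)\ge c(s)$ for every $m$. The first-layer preactivations at orthogonal inputs are independent, so both inputs satisfy this condition with probability at least $c(s)$.

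The logarithm of (15) is at most $CL^2\log s-s^L/\sqrt m$. Under the stated bound on $m$, this is at most $-4\log T$. ∎

### D.2 Proof of Theorem 4

After Theorem 2 is applied, the argument follows the layered analysis of Auer (2002), Valko et al. (2013) and Salgia et al. (2022).

**Reduction to a linear model.** Let $\bar g=g/\sqrt{k_0}$. Let $\mathbf H$ and $\hat{\mathbf H}$ be the Gram matrices of $k/k_0$ and $\hat k/k_0$ on the $KT$ contexts. The assumed width gives $(KT)^2\mathcal E_{\tau_s}\le\delta/(2T)$. By Markov's inequality, $|\hat{\mathbf H}-\mathbf H|\le1/T$ with probability at least $1-\delta/2$. Fix such an initialization. The information gain of $\hat k$ is then at most $\Gamma+1$.

The vector $\mathbf r$ of mean rewards satisfies $\mathbf r\mathbf r^\top\preceq S^2\mathbf H\preceq S^2(\hat{\mathbf H}+I/T)$. Hence

$$h(x_{t,a})=\bar g(x_{t,a})^\top w+e_{t,a},\qquad |w|\le S,\qquad |e|\le e_0:=S/\sqrt T.$$

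**Confidence bounds.** Put $\bar V=V_r/k_0$ and $\ell_i=\bar g(x)^\top\bar V^{-1}\bar g(x_i)$. At any of the contexts $x$,

$$\mu^r(x)-h(x)=-e_x-\bar g(x)^\top\bar V^{-1}w+\sum_{i\in\Psi^r}\ell_i(e_i+\xi_i).$$

Both $|\ell|$ and $|\bar V^{-1}\bar g(x)|$ are at most $\hat\sigma^r(x)$.

The level that stores an observation is chosen before the reward is seen. We may therefore give each level its own independent noise sequence. By induction on $r$, the points stored in $\Psi^r$ depend only on the noise of lower levels. Condition on that noise, and apply the sub-Gaussian tail bound and a union bound. With probability at least $1-\delta/2$,

$$|\mu^r(x_{t,a})-h(x_{t,a})|\le\beta\hat\sigma^r(x_{t,a})+e_0\qquad\text{for all }t,\ a\text{ and }r\le\bar r.$$

No round passes level $\bar r$, since Step 3 cannot occur once $2^{-r}\le T^{-1/2}$.

**Summing the regret.** Each elimination lowers the best active mean by at most $2e_0$. So a round ending in Step 2 costs at most $2\beta/\sqrt t+2\bar re_0$.

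Every arm active at level $r$ has gap at most $8\beta2^{-r}+2\bar re_0$. For $r>1$ this follows from the elimination rule, and for $r=1$ it follows from $|h|\le S$. The maximizer of $\mu^{r-1}$ is active at level $r$, so the bound covers both choices in Step 1.

Let $n_r$ be the number of rounds that end in Step 1 at level $r$. The determinant identity for rank-one updates gives

$$\sum_{\Psi^r}\min\{1,(\hat\sigma^r)^2\}\le2\log\det\bar V\le2(\Gamma+1),$$

where each uncertainty is evaluated just before its point is stored. Thus

$$n_r\le\alpha_04^r+1+2\cdot4^r(\Gamma+1)\le4^{r+1}(\Gamma+1).$$

Hence $2^{-r}n_r\le2\sqrt{(\Gamma+1)n_r}$. By the Cauchy–Schwarz inequality and $\sum_rn_r\le T$,

$$R(T)\le16\beta\sqrt{\bar rT(\Gamma+1)}+4\beta\sqrt T+2\bar rS\sqrt T.\qquad∎$$
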